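# How Much of a pass@k Table Identifies a Finite Benchmark

Claude

*Autonomous unpublished manuscript*

## Abstract

The first $n$ values of a pass@$k$ curve fix only $n$ moments of task difficulty, and Singh and Singh compute the interval of extrapolations that those moments leave open. Their calibration curves, however, come from a finite release: $N$ equally weighted tasks with integer success counts out of $M$. We ask how much of such a curve determines the release. The known sufficient depth is of order $\min\{N,\sqrt{M\log N}\}$. For random tasks under a density bound, we show that $O(\sqrt{N\log M})$ entries determine all $N$ counts, and we recover them in polynomial time.

For a fixed difficulty law and polynomial $M$, the smallest identifying table with $s$ entries of $s$ digits has $s\asymp\sqrt{N\log M}$. For log-linear coverage curves the identifying depth has order $\sqrt N$. In a superpolynomial range of $M$, these curves have a sharp accuracy threshold at $\exp(-(\pi+o(1))\sqrt N)$. In that range, depth $2\sqrt N$ identifies the entire release while the nonparametric interval at large $k$ still tends to $[0,1]$.

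## 1 Introduction

Singh and Singh (2026) distinguish two experiments. A labeled benchmark is identified from the law of one rollout per task. A pooled count law with unrestricted mixing distribution generically leaves pass@$k$ unidentified beyond the rollout depth. They measure this ambiguity on the release of Brown et al. (2024), which has about 128 tasks per configuration and 10,000 rollouts per task.

That release falls between the two experiments. Pooling discards its labels, but its weights remain multiples of $1/N$ and its frequencies remain multiples of $1/M$. At what depth does the pooled law identify such an object?

Counting parameters suggests depth $N$. When the counts are distinct and interior, either restriction alone does leave a continuum of solutions at every depth below $N-1$. We show that the two restrictions together reduce the depth to about $\sqrt N$.

**Contributions.**

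1. We recover a random release from $O(\sqrt{N\log M})$ entries of its pass@$k$ table by linear programming and rounding (Theorem 1).
2. We give matching upper and lower bounds for tables of finite accuracy (Theorem 2).
3. For log-linear coverage, we locate the identifying depth within a factor $\sqrt2$ and find the exact constant $\pi$ in the accuracy threshold (Theorem 3).
4. We show by hand that integrality collapses the depth-16 GSM8K interval of Singh and Singh (Section 5).

## 2 Setting and closest work

A *release* is a multiset of counts $c_1,\dots,c_N\in\{0,\dots,M\}$, with histogram $h$. Its failure curve is

$$
R_h(k)=\frac1N\sum_{c=0}^M h_c\,(1-c/M)^k=1-\text{pass@}k. \tag{1}
$$

The pooled law $N^{-1}\sum_i\operatorname{Bin}(n,c_i/M)$, the entries $R_h(1),\dots,R_h(n)$, and the first $n$ power sums of the counts determine one another. Jeffreys smoothing and the unbiased estimator of Chen et al. (2021) give equivalent exact data.

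Call $h$ *$(n,d)$-identified* if every other release $h'$ with the same $N$ and $M$ satisfies $|R_{h'}(k)-R_h(k)|>e^{-d}$ for some $k\le n$. Either parameter may be infinite. We study three thresholds:

- $n_*$ is the least $n$ for which $h$ is $(n,\infty)$-identified, so the entries are exact.
- $d_*$ is the least integer $d$ for which $h$ is $(\infty,d)$-identified, so the whole curve is available.
- $s_*$ is the least $s$ for which $h$ is $(s,s)$-identified.

Clearly $\max(n_*,d_*)\le s_*$.

A random release draws $p_i\overset{\rm iid}\sim F$ and then $c_i\sim\operatorname{Bin}(M,p_i)$. We allow atoms at 0 and 1, and assume that on $(0,1)$ the law $F$ has a density with

$$
f(p)\le Kp^{\alpha-1},\qquad 0\le\alpha\le1. \tag{2}
$$

This covers all bounded densities and all Beta laws with second parameter at least 1. Only the true release is random. Its competitors are arbitrary, and the decoder does not know $F$. "With high probability" means with probability tending to one as $N\to\infty$.

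**Relation to earlier results.** Newton's identities give $n_*\le N$. The closest statistical result is by Krishnamurthy et al. (2020). Using Krasikov and Roditty (1997), they identify equally weighted Binomial mixtures with distinct grid parameters from $4\sqrt M$ moments. The zero bound of Borwein, Erdélyi and Kós (1999) allows repeated counts and gives $n_*=O(\sqrt{M\log N})$. These worst-case bounds do not improve on $N$ once $M\ge N^2$.

Two releases with equal power sums form a solution of the Prouhet–Tarry–Escott problem. For fixed $N$ and uniform counts with $M\to\infty$, Vaughan and Wooley (1997) give typical uniqueness at depth $N-1$. In the same limit, Vinogradov's mean value theorem (Bourgain, Demeter and Guth, 2016) leaves $M^{o(1)}$ candidates on average when $n(n+1)\ge2N$. It gives neither uniqueness nor a decoder. We know of no earlier typical-uniqueness result at depth $o(N)$ for $M$ polynomial in $N$ and at least $N^2$.

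Zhang, Wen and Chen (2026) treat unrestricted mixing laws. They show that the worst-case width vanishes when $k=o(n^2)$ and tends to one when $k/n^2\to\infty$, and they determine the additional cost of sampling noise.

Several of our tools are borrowed. The lower bounds on depth adapt Wright's (1935) pigeonhole argument. Chebyshev-type polynomials suppressed at points near an endpoint appear in Kahn, Linial and Samorodnitsky (1996). Products with geometrically spaced zeros go back to Newman (1964). Decoding one coordinate and subtracting it is the successive cancellation of coding theory.

## 3 The finite-release identification boundary

**Theorem 1 (Recovery at square-root depth).** *Let $M\ge\max(N,8)$, and let (2) hold with $\alpha=0$. With probability at least $1-1/M$,*

$$
n_*\le n:=\Big\lfloor 60\sqrt{(KN+\log M)\log M}\Big\rfloor ,
$$

*and the decoder below recovers $h$ from $R_h(1),\dots,R_h(n)$ in time polynomial in $M$ and $n$.*

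**The decoder.** For $T=M,M-1,\dots,1$, find any nonnegative real vector $g$ of total mass $N$ that matches the table and the coordinates already decoded. Round $g_T$ to the nearest integer and record it as $h_T$. The total mass then gives $h_0$.

**Theorem 2 (Tables of finite accuracy).** *Fix $F$ satisfying (2) with $\alpha>0$ and $F((0,1))>0$. Fix $1<a\le a'$, and let $N^a\le M\le N^{a'}$. With high probability,*

$$
d_*\asymp s_*\asymp\sqrt{N\log M},\qquad n_*\gtrsim\sqrt N .
$$

*The constants depend only on $F,a,a'$.*

**Proof sketch.** Polynomials of degree $n$ resolve distances of order $n^{-2}$ at an endpoint. Among tasks spaced $1/N$ apart, they locate the extreme task to precision $\exp(-\Omega(n^2/N))$. Once this is finer than the grid, that task is known exactly and can be subtracted without error. The next task then lies at an endpoint, so the same $n$ moments can be used again. Appendices A.1–A.3 give the proofs.

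## 4 Sharp thresholds for log-linear coverage

Brown et al. observe that coverage is often nearly linear in $\log k$. The corresponding difficulty law is

$$
f(p)=\frac1{p\log M},\qquad \frac1M\le p\le1, \tag{3}
$$

for which pass@$k=(\log k+O(1))/\log M$ when $k\le M$.

**Theorem 3 (Log-linear releases).** *Let $F$ be given by (3).*

*(i) If $a>1$ is fixed and $N^a\le M\le e^{\sqrt N}$, then $n_*\asymp\sqrt N$ with high probability.*

*(ii) Suppose $\log M/\log N\to\infty$ and $\log M\le N^{1/3}$. For every $\varepsilon>0$, with high probability,*

$$
\Big|\frac{d_*}{\sqrt N}-\pi\Big|\le\varepsilon,
\qquad
1-\varepsilon\le\frac{n_*}{\sqrt N}\le\sqrt2+\varepsilon .
$$

*(iii) In the regime of (ii), let $n=\lceil2\sqrt N\rceil$. With high probability, the identified interval for $R(k)$ over unrestricted mixing laws contains $[o(1),1-o(1)]$, uniformly for $k\ge N^4$.*

Thus the curve begins to determine every count at about $1.36\sqrt N$ decimal places. Parts (ii) and (iii) show that the same exact table can identify a release completely and say almost nothing about large $k$ in the unrestricted model.

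**Proof sketch.** To obtain the constants, we form the rational function whose poles are the true counts and whose zeros are a competitor's. Agreement of the tables makes it close to 1 off the real axis. The maximum principle then forces a zero and a pole to be closer than one grid step. The converse for $d_*$ counts the curves distinguishable at accuracy $e^{-d}$. Appendices A.3–A.5 give the proofs.

## 5 A public 10,000-rollout example

Singh and Singh report the following for GSM8K, where $N=127$ and $M=10^4$. One task has count 13, and all other frequencies exceed $.2$. The depth-16 interval for $R(1000)$ is $[.00214,.00476]$.

Write $\mathrm{Ch}_j$ for the Chebyshev polynomial of degree $j$, and put $v(p)=\mathrm{Ch}_4(1.5-2.5p)^2$. This polynomial decreases on $[0,.2]$ and is at most 1 on $[.2,1]$. Direct evaluation gives

$$
v(.0012)>540.5,\qquad 539.5<v_0:=v(.0013)<539.6,\qquad v(.04)>257 .
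$$

Since $v^2$ has degree 16, summing over the tasks of any compatible release gives

$$
\sum v\le v_0+126,\qquad v_0^2\le\sum v^2\le v_0^2+126 .
$$

The last inequality excludes counts below 13. The hardest task has $v\ge v_0^2/(v_0+126)>437$. Every other task therefore has $v<229$, and so $p>.04$. Those tasks contribute less than $2\times10^{-18}$ to $R(1000)$.

A hardest count of 14 or more would give $R(1000)<.00195$, below the reported lower endpoint. The hardest count is therefore 13, and all compatible releases agree on $R(1000)$ to within $2\times10^{-18}$.

## 6 What to report

An identified interval should name its comparison class. Unrestricted mixing laws are appropriate when the target is a task population, as in Singh and Singh. When the target is a particular release of known size, their interval can greatly overstate the ambiguity. The accuracy of a table should also be reported, because a short table with enough digits discloses the full histogram.

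## 7 Limitations

These results concern exact or very accurate tables. They do not let an evaluator replace $M$ sampled rollouts by $\sqrt N$. The constant 60 is not optimized and is uninformative at $N=128$, and we have not run the decoder on the public data. Densities unbounded at both endpoints are not covered.

For exact entries, a factor $\sqrt{\log M}$ remains between our bounds on $n_*$ for fixed $F$, and a factor $\sqrt2$ remains in Theorem 3(ii). The lower bounds produce a competing release, but do not show that its forecasts differ by much.

## 8 Conclusion

A random finite benchmark is determined by far fewer moments than it has tasks. Integrality turns high resolution at an endpoint into exact knowledge of one task, and subtraction passes that resolution to the next. For log-linear coverage, the depth threshold has order $\sqrt N$ and the accuracy threshold is $\exp(-(\pi+o(1))\sqrt N)$.

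## Appendix A: Proofs

Write $L=\log M$ and $q_c=\Pr(c_i=c)$. Let $P_c\sim\operatorname{Beta}(c,M-c+1)$. Assumption (2) and Jensen's inequality give

$$
q_c\le\frac Kc\,\mathbb E P_c^{\alpha}\le\frac Kc\Big(\frac cM\Big)^{\alpha},\qquad1\le c<M. \tag{A1}
$$

Under (3), $q_c=\Pr(P_c\ge1/M)/(Lc)$ for $1\le c\le M$. Hence $q_c\le1/(Lc)$, with asymptotic equality as $c\to\infty$.

### A.1 A peak polynomial

**Lemma 1.** *Let $0<\rho\le\frac12$ and $m\ge1$, and let $Y\subset(0,\rho)$ be finite. Put $X=(1+\rho-2y)/(1-\rho)$. There is a real polynomial $u(y)=\sum_{j\le m}u_j\mathrm{Ch}_j(X)$ with $\sum|u_j|\le1$, with $|u|\le1$ on $Y\cup[\rho,1]$, and with*

$$
|u(0)|\ge\frac{e^{2m\sqrt\rho}}{2m+2}\prod_{y\in Y}\frac y{8\rho}-1 .
$$

*Proof.* Write $X=(w+w^{-1})/2$ with $|w|\le1$. A point $y\in[0,\rho)$ corresponds to

$$
w_y=\frac{1-\tau_y}{1+\tau_y},\qquad \tau_y=\sqrt{\frac{\rho-y}{1-y}} .
$$

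Thus $w_0\le e^{-2\sqrt\rho}$, and

$$
\Big|\frac{w_0-w_y}{1-w_0w_y}\Big|=\frac{\tau_0^2-\tau_y^2}{(\tau_0+\tau_y)^2}\ge\frac{y(1-\rho)}{4\rho}\ge\frac y{8\rho}.
$$

The Blaschke product $B(w)=\prod_{y\in Y}\frac{w-w_y}{1-w_yw}=\sum_j\beta_jw^j$ has real coefficients with $|\beta_j|\le1$. Set

$$
P=\beta_m+\sum_{j<m}\beta_j(w^{j-m}+w^{m-j})=\beta_m+2\sum_{j<m}\beta_j\mathrm{Ch}_{m-j}(X).
$$

The function $P-w^{-m}B$ is analytic in the closed disk. Its modulus is at most $2m+2$ on the circle, and hence everywhere in the disk. Since $B(w_y)=0$ for $y\in Y$, the polynomial $u=P/(2m+2)$ has all the stated properties. ∎

### A.2 One decoding step

Formula (1) also defines $R_g$ for real vectors $g$.

**Lemma 2.** *Let $\Lambda\ge2$, $1\le T\le M$ and $N,T\le e^\Lambda$. Suppose $\nu\ge0$ and $Ncq_c\le\nu$ for $1\le c<T$. Put $t=T/M$ and $s=\lfloor60\sqrt{\Lambda(\nu+\Lambda)}\rfloor$. With probability at least $1-e^{-2\Lambda}$, the implication*

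$$
\max_{k\le Js}|R_g(k)-R_h(k)|\le(Jt/36)^s\quad\Longrightarrow\quad|g_T-h_T|\le\tfrac13
$$

*holds for every integer $1\le J\le\max(1,1/(2t))$ and every real $g\ge0$ of total mass $N$ that agrees with $h$ above $T$.*

*Proof.* Replacing $\nu$ by $\min(\nu,NT)$ only strengthens the claim, so assume $\nu\le e^{2\Lambda}$. Put

$$
\rho=\frac{\Lambda}{23(\nu+\Lambda)},\qquad m=\Big\lceil\frac{6\Lambda}{\sqrt\rho}\Big\rceil,\qquad
Z=\prod_{i:\,0<T-c_i<2\rho T}\frac{16\rho T}{T-c_i}.
$$

Then $2m+2\le s\le60e^{3\Lambda/2}$. Counts in the product exceed $T/2$, so each has probability at most $2\nu/(NT)$. By independence,

$$
\mathbb E\sqrt Z\le\exp\Big(\frac{2\nu}T\sum_{1\le j<2\rho T}\sqrt{16\rho T/j}\Big)\le e^{16\sqrt2\,\nu\rho}\le e^\Lambda .
$$

Thus $Z\le e^{6\Lambda}$ with probability at least $1-e^{-2\Lambda}$. We work on this event.

Put $x=1-c/M$, $\theta=1-(1-t)^J$ and $y=1-(1-x^J)/\theta$. As $c$ runs over $[0,T]$, $y$ decreases from 1 to 0. Since $(1-t)^{J-1}\ge\frac12$, its slope varies by at most a factor 2. Consequently

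$$
y(c)\ge\frac{T-c}{2T},\qquad\theta\ge\frac{Jt}2 .
$$

Apply Lemma 1 to $Y=\{y(c):c<T,\ h_c>0\}\cap(0,\rho)$. It gives

$$
|u(0)|\ge\frac{e^{12\Lambda}}{(2m+2)Z}-1\ge3e^\Lambda,
$$

so $u(0)^2\ge9NT$.

Consider the tests $v_+=u^2$ and $v_-=(2Ty-1)u^2$. Both are nonnegative at all counts $c<T$, and at most $2T$ at the occupied ones. At $c=T$ they equal $\pm u(0)^2$.

As polynomials in $x$, both have degree at most $Js$. Let $\|\cdot\|$ be the sum of the absolute coefficients in $x$. Then $\|y\|\le2/\theta$ and $\|X\|\le6/\theta$. The Chebyshev recurrence gives $\|u\|\le(18/\theta)^m$, and hence $\|v_\pm\|\le T(36/(Jt))^s$. The hypothesis on $g$ now yields

$$
NT\ge\sum_{c\le T}(g_c-h_c)v_\pm(c)\ge\pm(g_T-h_T)\,u(0)^2-2NT .
$$

Therefore $|g_T-h_T|\le\frac13$. ∎

**Proof of Theorem 1.** Take $\Lambda=L$, $\nu=KN$ and $J=1$, and use a union bound over $T\le M$. By downward induction, $h$ is feasible at every step and every rounding is correct. Each step is a rational linear program of polynomial size. ∎

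Taking $K=1/L$ gives the upper bound in Theorem 3(i).

For Theorem 2, inequality (A1) allows $\nu=KNt^\alpha$ at step $T$. That step uses $s\le60(t^{\alpha/2}\sqrt{KNL}+L)$ entries, with accuracy exponent $s\log(36/t)$. Both quantities are $O(\sqrt{NL}+L^2)$ uniformly for $t\in[1/M,1]$. Hence $s_*=O(\sqrt{NL})$.

### A.3 Lower bounds

We use one counting principle. Suppose a family of multisets, each of probability at most $\mu$, is divided into $V$ cells. The probability of drawing a member that is alone in its cell is then at most $V\mu$.

We usually apply this to the tasks with counts in a set $S$, conditional on their number $N_S$. Replacing them by another multiset from the same cell gives a competing release. When cells are defined by the first $n$ power sums,

$$
V\le(N+1)^nM^{n(n+1)/2}. \tag{A2}
$$

**Theorem 2.** Choose $\tau>0$ with $\int_{2\tau}^1f>0$, and take $S=[\tau M,M-1]$. With high probability $N_S\gtrsim N$. By (A1), each multiset then has conditional probability at most $(CN/M)^{N_S}=M^{-\Omega(N)}$. Comparison with (A2) gives $n_*\gtrsim\sqrt N$.

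These tasks contribute at most $e^{-\tau k}$ to $R(k)$. Round their first $\lceil d/\tau\rceil$ contributions to multiples of $e^{-d}$. This defines $e^{O(d^2)}$ cells, within each of which whole curves agree to $e^{-d}$. Thus $d_*\gtrsim\sqrt{NL}$, which completes Theorem 2. ∎

**Depth in Theorem 3.** For (i), take $S=[\sqrt{NM},M]$. Again $N_S\gtrsim N$ with high probability, and the conditional probabilities are at most $(C\sqrt{N/M})^{N_S}=M^{-\Omega(N)}$. Apply (A2).

For (ii), use the whole release. Its probability is at most $N!\prod_i\max(c_i,1)^{-1}$. The variables $L^{-1}\log\max(c_i,1)$ are iid in $[0,1]$ and converge in law to the uniform distribution. So, with high probability, the release belongs to a family whose members have probability at most $M^{-(1/2-o(1))N}$. By (A2), $n_*\ge(1-\varepsilon)\sqrt N$.

**Accuracy in Theorem 3(ii).** Fix $\varepsilon\in(0,1)$ and a large constant $\ell$, and take $S=[e^{-\ell}M,M]$. With high probability $N_S=(\ell+o(1))N/L$. Each multiset then has conditional probability at most

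$$
(CN/M)^{N_S}=e^{-(\ell+o(1))N}. \tag{A3}
$$

Write $x=1-c/M=\tanh(\zeta/2)$, so that $\zeta\in[0,\ell+1]$ on $S$. For $z_j=\tanh(\zeta_j/2)$ we have

$$
-\log\Big|\frac{x-z_j}{1-z_jx}\Big|=\log\coth\frac{|\zeta-\zeta_j|}2,
\qquad\int_{\mathbb R}\log\coth\frac{|\zeta|}2\,d\zeta=\frac{\pi^2}2 .
$$

Let $\zeta_1,\zeta_2,\dots$ cycle through an equally spaced grid of $[-\sqrt\ell,\ell+\sqrt\ell]$. Let $B_j$ be the product of the first $j$ Blaschke factors. If $\ell$ is large and the grid is fine enough, then on $S$

$$
|B_j|\le Ce^{-\beta j},\qquad\beta=\frac{(1-\varepsilon)\pi^2}{2\ell}.
$$

Here and below $C$ depends only on $\ell$ and the grid.

The Takenaka–Malmquist functions $e_j=\sqrt{1-z_{j+1}^2}\,B_j/(1-z_{j+1}x)$, for $0\le j<m$, form an orthonormal basis of $H^2\ominus B_mH^2$, where $H^2$ is the Hardy space of the disk. So for every $k$,

$$
x^k=\sum_{j<m}\gamma_{kj}e_j+B_m\phi_k,\qquad|\gamma_{kj}|\le1,\quad\|\phi_k\|_{H^2}\le1 .
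$$

On $S$ we have $|e_j|\le Ce^{-\beta j}$ and $|B_m\phi_k|\le Ce^{-\beta m}$.

Put $d'=d+2\log d$ and $m=\lceil d'/\beta\rceil$. Define cells by rounding each $N^{-1}\sum_{c_i\in S}e_j(x_i)$, $j<m$, to a multiple of $e^{-d'}$. For large $d$, whole curves in one cell agree to $(m+2C)e^{-d'}\le e^{-d}$. Moreover,

$$
\log V\le\sum_{j<m}\big(d'-\beta j+O(1)\big)=(1+o(1))\frac{d^2}{2\beta}.
$$

At $d=(1-\varepsilon)\pi\sqrt N$ this equals $(1-\varepsilon+o(1))\ell N$. By (A3), $d_*>d$ with high probability. ∎

### A.4 Upper bounds in Theorem 3(ii)

Fix $\varepsilon>0$ and put

$$
n=\lceil(1+\varepsilon)\sqrt{2N}\rceil,\quad d=(1+\varepsilon)\pi\sqrt N,\quad\kappa=(1+\varepsilon)\sqrt8,\quad\rho=L^2/N\to0 .
$$

A *rival* is a release $h'\ne h$ that matches either the first $n$ entries exactly or all entries to within $e^{-d}$. Let $T\ge1$ be the largest count at which the two histograms differ, and put $t=T/M$.

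**Step 1: small $T$.** Apply Lemma 2 with $\Lambda=3\log N$ and $\nu=N/L$, so that $s=o(\sqrt N)$. For exact entries take $J=1$. For approximate entries take $J$ maximal, which gives $Jt\ge\frac14$ and tolerance at least $144^{-s}>e^{-d}$. A union bound shows that, with high probability, no rival has $T\le N^3$.

**Step 2: spacing of the true counts.** For counts $c_i\ge N^3/2$, put $\lambda_i=\rho^{-1}\log c_i$. For each fixed $\delta\in(0,1]$, the following hold with high probability:

- (a) The $\lambda_i$ are distinct.
- (b) Every interval $[j\delta,(j+1)\delta)$ contains at most $(1+\delta)\delta L$ of them.
- (c) For every $i$, $\ \sum_{j\ne i}\log^+(\delta/|\lambda_i-\lambda_j|)\le34\delta L$.

Statement (a) fails with probability at most $N^2\cdot2/(LN^3)$. In (b), at most $N$ intervals are relevant, and each has expected occupancy at most $\delta L+o(1)$. Chernoff's bound suffices because $L/\log N\to\infty$.

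For (c), condition on $c_i$, omit ties, and put $W=2\rho\delta c_i$. A contributing count $c$ lies in $[c_i/2,2c_i]$ and contributes at most $\log^+(W/|c-c_i|)$. The sum $\Sigma$ therefore satisfies

$$
\mathbb E\,e^{\Sigma/2}\le\exp\Big(\frac{2N}{Lc_i}\cdot2\sum_{1\le j<W}\sqrt{W/j}\Big)\le e^{16\delta L}.
$$

Markov's inequality and a union bound give failure probability at most $Ne^{-\delta L}$.

By diagonalization, with high probability (a)–(c) hold for all $\delta=1/j$ with $j\le j_N$, for some $j_N\to\infty$. Suppose that, for infinitely many $N$, a release with these properties has a rival with $T>N^3$. We derive a contradiction.

Use the complex coordinate $z$ defined by $c=T(1-\rho z)$, and let

$$
r(z)=\prod_i\frac{c-c_i'}{c-c_i},
$$

written in lowest terms. Its zeros and poles are equally numerous and lie in $[0,1/\rho]$. The point 0 is one of them.

Poles $y\le1/(2\rho)$ are simple by (a). On that range $1\le|d\lambda/dz|\le2$, and the derivative tends to 1 in modulus on bounded sets. Hence (b) gives

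$$
\sum_{\text{poles }y>1}y^{-2}\le O(L)+4N\rho^2=O(L), \tag{A4}
$$

where we used $L^3\le N$.

Fix a large constant $A$. By (b), along a subsequence the counting measure of the poles in $[0,2A]$, divided by $L$, converges weakly to a measure $\sigma$ bounded by Lebesgue measure. Its potential $U(z)=\int\log|z-y|\,d\sigma(y)$ is continuous on $\mathbb C$.

**Step 3: $r$ is close to 1 off the axis.** We claim that

$$
L^{-1}\log|r(z)-1|\le-\kappa\operatorname{Re}\sqrt{-z}+o(1) \tag{A5}
$$

uniformly on compact subsets of $\mathbb C\setminus[0,\infty)$.

Let $\psi=\log r$, with $\psi(\infty)=0$. Pairing zeros with poles gives $|\operatorname{Im}\psi|<\pi N$ off the segment containing them. So $\Phi=\tanh(\psi/(4N))$ is analytic there, with $|\Phi|<1$. Since $\log N=o(L)$, it suffices to prove (A5) with $\Phi$ in place of $r-1$.

*Exact entries.* Here $\psi=O(c^{-n-1})$ at infinity. Write $2c/T-1=(w+w^{-1})/2$ with $|w|<1$. Schwarz's lemma gives $|\Phi|\le|w|^{n+1}$, and

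$$
\log|w|=-2\sqrt\rho\,\big(\operatorname{Re}\sqrt{-z}+o(1)\big).
$$

The claim follows from $2n\sqrt\rho\ge\kappa L$.

*Approximate entries.* Letting $k\to\infty$ shows that $h_0=h'_0$, because $e^{-d}<1/N$. Hence $|R_h(k)-R_{h'}(k)|\le\min(e^{-d},e^{-k/M})$. With $x=1-c/M$, on the circle $|x|=1$ we get

$$
\frac{|\psi|}N=\Big|\sum_{k\ge1}\frac{R_h(k)-R_{h'}(k)}{k\,x^k}\Big|\le e^{-d}\big(3+\log(Md)\big).
$$

Slit the unit disk along $[1-t,1)$. The harmonic measure of the circle in this domain is

$$
\omega=\frac4\pi\operatorname{Re}\arctan\sqrt{-\xi},\qquad
\xi=\frac{x-(1-t)}{1-(1-t)x}=\frac{\rho z}{2-t-(1-t)\rho z}.
$$

Thus $\omega\ge\frac4\pi\sqrt{\rho/2}\,(\operatorname{Re}\sqrt{-z}-o(1))$. The maximum principle gives $\log|\Phi|\le-(1-o(1))\,d\,\omega$. The claim follows from $\frac4\pi d\sqrt{\rho/2}=\kappa L$.

**Step 4: crossing the axis.** Let $\Pi(z)=\prod(z-y)$, the product over poles $y\le2A$. Then $D=(r-1)\Pi$ is analytic in $|z|<2A$. We claim that, uniformly on $|z|\le A$,

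$$
L^{-1}\log|D(z)|\le U(z)-\kappa\operatorname{Re}\sqrt{-z}+o(1). \tag{A6}
$$

Fix a small $\eta>0$. At distance at least $\eta$ from $[0,\infty)$, this follows from (A5) and the uniform convergence $L^{-1}\log|\Pi|\to U$.

At any other point put $z'=\operatorname{Re}z+i\eta$. Every linear factor with a real root is at least as large in modulus at $z'$ as at $z$. Therefore $|\Pi(z)|\le|\Pi(z')|$, and

$$
|(r\Pi)(z)|\le|(r\Pi)(z')|\prod_{\text{poles }y>2A}\big(1+4\eta^2/y^2\big)^{1/2}.
$$

By (A5), eventually $|r(z')|\le2$. With (A4), this gives $L^{-1}\log|D(z)|\le U(z')+O(\eta^2)+o(1)$. Both $U$ and $\operatorname{Re}\sqrt{-z}$ are continuous, and the latter vanishes on $[0,\infty)$. Letting $\eta\to0$ proves (A6).

**Step 5: the gain at the endpoint.** Put $b=\kappa^2/16$, and assume $A>b$. For $0\le y<b$, the Green function of $\mathbb C\setminus[b,\infty)$ is

$$
G(z,y)=\log\Big|\frac{\sqrt{b-z}+\sqrt{b-y}}{\sqrt{b-z}-\sqrt{b-y}}\Big|\ge0,
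\qquad\int_0^bG(0,y)\,dy=2b .
$$

The function $H=U+\int_{[0,b)}G(\cdot,y)\,d\sigma(y)$ is harmonic off $[b,\infty)$. It satisfies $H\ge U$ and $H(0)\le U(0)+2b$. Hence

$$
L^{-1}\log|D|-H+\kappa\operatorname{Re}\sqrt{b-z}
$$

is subharmonic in $\{|z|<A\}\setminus[b,A)$. By (A6), it is at most $\kappa\operatorname{Re}(\sqrt{b-z}-\sqrt{-z})+o(1)$. That bound is $o(1)$ on the slit and at most $\kappa b/\sqrt A+o(1)$ on the circle.

Since $2b-\kappa\sqrt b=-\kappa^2/8=-(1+\varepsilon)^2$, the maximum principle gives, for every sequence $z_N\to0$,

$$
\limsup L^{-1}\log|D(z_N)|\le U(0)-(1+\varepsilon)^2+\frac{\kappa b}{\sqrt A}. \tag{A7}
$$

**Step 6: integrality.** We find $z_N\to0$, at distance at least $1/M$ from every pole, with $|r(z_N)-1|\ge\frac15$.

If $r$ has a zero in $[0,4/N]$, take that zero. Distinct integer counts are at least $1/(\rho T)\ge1/M$ apart in $z$.

Otherwise 0 is a pole. With $\tau=N^{-2}$, comparing factors gives

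$$
\frac{r(-\tau)}{r(-2\tau)}\ge2\Big(1-\frac1{4N}\Big)^N\ge\frac32 .
$$

So one of $-\tau$ and $-2\tau$ has the required properties.

Now write

$$
\log|z_N-y|=\log\max\big(|z_N-y|,\tfrac\delta4\big)-\log^+\frac{\delta}{4|z_N-y|}.
$$

Summed over the roots of $\Pi$, the first terms total at least $L(U(0)-o(1))$. The pole $y_*$ nearest to $z_N$ contributes at most $L$ to the subtracted terms. Every other root has $|z_N-y|\ge|y-y_*|/2\ge|\lambda-\lambda_*|/4$, so by (c) the others contribute at most $34\delta L$ in total. Letting $\delta\to0$ gives

$$
\liminf L^{-1}\log|D(z_N)|\ge U(0)-1 .
$$

For $A$ large in terms of $\varepsilon$, this contradicts (A7). Together with Appendix A.3, this proves Theorem 3(ii). ∎

### A.5 The unrestricted interval

We prove Theorem 3(iii). Put $\tau=N^{-3}$. Call a task *hard* if $c_i/M\le\tau$, and *easy* otherwise. With high probability, a fraction $1-o(1)$ of the tasks are hard.

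Write $p=\sin^2(\vartheta/2)$, and divide $[1/(16n),2\pi/3]$ into intervals of length between $1/(16n)$ and $1/(8n)$. Each receives an expected $\Omega(N/(nL))=\Omega(N^{1/6})$ tasks, all easy. So, with high probability, every $\vartheta\in[0,2\pi/3]$ is within $1/(4n)$ of an easy task.

Let $u$ have degree at most $n$, with $|u|\le1$ at the easy tasks, and put $Q=(1-p)^nu$. We use the following case of the theorem on incomplete polynomials (Kemperman and Lorentz, 1979): a polynomial of degree at most $2n$ divisible by $x^n$ attains its maximum modulus over $[0,1]$ in $[\frac14,1]$.

Thus $|Q|$ attains its maximum where $\vartheta\le2\pi/3$. Bernstein's inequality $|dQ/d\vartheta|\le2n\|Q\|_\infty$ gives $\|Q\|_\infty\le2$. Markov's inequality then gives $|Q'|\le16n^2$ on $[0,1]$. Hence $|u'|\le20n^2$ on $[0,\tau]$ for large $N$.

Move all hard tasks to 0, or move all of them to $\tau$. Either move changes $\sum_iu(c_i/M)$ by at most $20Nn^2\tau<1$. By Hahn–Banach, a signed measure on the easy tasks, of total variation below 1, cancels this change for every polynomial of degree at most $n$. Each easy task has weight 1, so the corrected weights remain positive.

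Dividing by $N$ gives two probability laws with the original depth-$n$ count law. The first has $R(k)\ge1-o(1)$ for all $k$. The second has $R(k)\le(1-\tau)^k\le e^{-N}$ for $k\ge N^4$. Their mixtures attain every value in between. ∎
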